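# Ranking - the true risk of convex risk minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ranking rules are usually built by minimizing a convex loss of the difference of two scores, but they are judged by the probability of incorrect ranking. The minimizer need not be optimal, even if all scores are allowed and the distribution is known. This paper determines how bad it can be. If the best ranking rule errs with probability at most $\varepsilon$, then the worst-case error of the convex risk minimizer has the exact order $\varepsilon^{5/6}$ for the logistic loss, $\varepsilon^{2/3}$ for the truncated quadratic loss and $1/\ln^2(1/\varepsilon)$ for the exponential loss. Nothing is assumed about the distribution, so labels may be tied. No smooth non-increasing convex loss with a light tail improves the exponent $5/6$. The upper bounds also cover approximate minimizers.

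**Keywords**—convex loss function, ranking, scoring function, tied labels, comparison inequality, boosting

## I. Introduction

Many ranking algorithms give each object a score and order objects by their scores. The score is chosen by minimizing the average of a convex loss over pairs. Well-known examples are RankBoost [1], which uses the exponential loss, and RankNet [2], which uses the logistic loss. Statistical properties of convex risk minimizers in ranking were studied in [3], [4], [5]. In particular, Rejchel [4] bounded the excess convex risk by a term of the order $\frac{\ln n}{n}$. His theorem gives the same rate for the three losses $\ln(1+e^{-2t})$, $(1-t)_+^2$ and $e^{-t}$.

In the last section of [4] it is asked whether a rule that is good for the convex loss is also good for the $0-1$ loss, and the reader is referred to the comparison inequality of [6]. However, that inequality measures the excess convex risk with respect to all functions of a pair of objects. The best such function is usually not a difference of scores, so no class of scores, however rich, has to approach it. This leads to the question considered here: *if objects can be ranked with error $\varepsilon$, how large can the error of the score with the smallest convex risk be?*

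For labels with two values, minimizers of the three losses are optimal [7]. For general preference data, convex losses of score differences are inconsistent [8], but this does not say how much is lost. The closest quantitative result concerns the logistic loss and comparisons without ties. In that case the minimizer orders objects by their numbers of wins [9], and Coppersmith, Fleischer and Rudra [10] proved that in a weighted tournament this order has at most five times the error of the best one. Their argument covers neither the other two losses nor tied labels, such as grades of relevance or credit ratings. A related worst-case comparison of losses for linear classifiers can be found in [11].

In this paper the question is answered for arbitrary distributions, up to constant factors. The three losses turn out to be very different: the respective orders are
$$\varepsilon^{5/6},\qquad \varepsilon^{2/3},\qquad \frac1{\ln^2(1/\varepsilon)}.$$
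Thus ties destroy the constant factor for the logistic loss. Nevertheless, this loss has the best order in a wide family of convex losses.

The proofs start by comparing the optimality conditions of two wrongly ordered objects, as is done in proofs of consistency [7]. The main new step is to show that a frequent label can cause many additional errors only among objects that lie very close to it in the true order.

The notation is introduced in Section II. Upper bounds are developed in Section III, and unfavourable distributions are constructed in Section IV. The main theorems and their applications to empirical risk minimizers are in Section V.

## II. Problem of ranking

Let $Z=(X,Y)$ and $Z'=(X',Y')$ be independent objects with a common distribution $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$. The distribution of the label $Y$ is denoted by $\nu$. The symbols $P_x$ and $\mathbf E_x$ refer to conditioning on $X=x$. Put
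$$p(x,x')=P(Y>Y'\mid X=x,X'=x'),\qquad \ell(x)=\mathbf E\min\{p(x,X'),p(X',x)\}.$$
The smallest probability of incorrect ranking among all ranking rules is $L^*=\mathbf E\,\ell(X)$.

A *score* is a bounded measurable function $s:\mathcal X\to\mathbb R$. It defines the rule $s(x)-s(x')$. With $S=s(X)$ and $S'=s(X')$, its true risk is
$$L(s)=2P(Y>Y',S<S')+P(Y>Y',S=S').$$
So equal scores count as half of an error. This convention is immaterial, because the lower bounds use only the first term and the upper bounds are proved for
$$D=P(Y>Y',\,S\le S')\ge L(s)/2 .$$

*Definition 1:* A convex, nonnegative, non-increasing and differentiable function $\psi$ is an *admissible loss* if $\phi=-\psi'$ is Lipschitz on every half-line $[-\Delta,\infty)$, $\phi(0)=1$ and
$$J=\int_0^\infty\sqrt{\phi(t)}\,dt<\infty .$$

The condition $\phi(0)=1$ only fixes the scale. The logistic loss $\ln(1+e^{-2t})$, the truncated quadratic loss $\frac12(1-t)_+^2$ and the exponential loss $e^{-t}$ are admissible.

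The convex risk of a score is
$$A(s)=\mathbf E\,\psi[\operatorname{sgn}(Y-Y')(S-S')]=2\,\mathbf E[\mathbb I(Y>Y')\psi(S-S')]+\psi(0)P(Y=Y').$$
Its excess is $\mathcal E(s)=A(s)-\inf A$, where the infimum is over all scores. A score with $\mathcal E(s)=0$ is called a *minimizer*. The aim is to find the order of
$$\Gamma_\psi(\varepsilon)=\sup\{L(s):\ L^*\le\varepsilon,\ \mathcal E(s)=0\},$$
where the supremum is over all dimensions, distributions and scores.

It is helpful to think that a better object is pulled up by a worse one, which in turn is pulled down. Fix a score $s$ and a non-increasing function $g:\mathbb R\to[0,\infty)$ with $g(0)=1$. Later $g$ will be $\phi$ or its truncation. For $t\in\mathbb R$ define two measures and a function by
$$u_t(E)=\mathbf E[\mathbb I(Y\in E)g(t-S)],\qquad d_t(E)=\mathbf E[\mathbb I(Y\in E)g(S-t)],$$
$$H_t(y)=u_t(-\infty,y)-d_t(y,\infty).$$
Here $u_t(a,b)$ means the measure of the interval $(a,b)$, and intervals with reversed ends are empty. The number $H_t(y)$ is the net force on an object with label $y$ and score $t$. It is non-increasing in $t$, and for $y'<y$
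$$H_t(y)-H_t(y')=u_t[y',y)+d_t(y',y]\ge0. \tag{1}$$
The *residual* of $s$ is $r(x)=\mathbf E_xH_{s(x)}(Y)$. Monotonicity in $t$ gives
$$\mathbf E_xH_t(Y)-\mathbf E_{x'}H_t(Y)\le|r(x)|+|r(x')|\qquad\text{if } s(x)\le t\le s(x'). \tag{2}$$

Now let $g=\phi$. For every bounded $h$
$$\mathbf E[r(X)h(X)]=\mathbf E\big[\mathbb I(Y>Y')\phi(S-S')(h(X)-h(X'))\big],$$
and the derivative of $A$ at $s$ in the direction $h$ is $-2\,\mathbf E[r(X)h(X)]$. Hence $\mathbf E\,r(X)=0$ always, and $r=0$ almost surely for a minimizer. Define
$$T^+(t)=\mathbf E[\mathbb I(Y>Y',\,S'\le t<S)\phi(S-S')],$$
$$T^-(t)=\mathbf E[\mathbb I(Y>Y',\,S\le t<S')\phi(S-S')].$$
Then
$$T^+(t)-T^-(t)=\mathbf E[r(X)\mathbb I(S>t)],\qquad \int_{\mathbb R}\sqrt{T^+(t)}\,dt\le J. \tag{3}$$
To check the inequality, note that $\phi(S-S')\le\sqrt{\phi(S-t)\phi(t-S')}$ when $S'\le t<S$. By independence and the inequality of means, $\sqrt{T^+(t)}\le\frac12\mathbf E\sqrt{\phi(|S-t|)}$, and the right side has integral $J$.

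## III. Upper bounds

In this section $g$ is bounded by a number $\kappa\ge1$, so $u_t\le\kappa\nu$ and $d_t\le\kappa\nu$. The letter $C$ denotes absolute constants, and $\tau=1/32$. Changing the signs of labels and scores exchanges the roles of $u$ and $d$ and preserves $D$, $\ell$ and $|r|$. A statement obtained in this way is called the *mirror* statement.

Two simple facts are needed. First, let $\mu$ be a finite measure on the line, or on the plane with the lexicographic order. Then for $a\ge0$
$$\mu\big\{z:\ \mu\{z':z'\le z\}\le a\big\}\le a, \tag{4}$$
and the same holds for the reversed order. Indeed, the set on the left, if nonempty, is the union of an increasing sequence of sets $\{z':z'\le z\}$, each of measure at most $a$.

Second, $p(x,x')$ and $p(x',x)$ are the integrals of $P_x(Y>w)$ and $P_x(Y<w)$ with respect to the distribution of the label of $x'$. Therefore
$$\int\min\{P_x(Y<w),P_x(Y>w)\}\,\nu(dw)\le\ell(x). \tag{5}$$
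In particular, if $P_x(Y>w)\ge\tau$ for all $w$ in a set $E$, then
$$\mathbf E_x\,\nu(E\cap(Y,\infty))=\int_EP_x(Y<w)\,\nu(dw)\le\ell(x)/\tau. \tag{6}$$

The first lemma bounds the force exerted by a single label. Put
$$W=\mathbf E[\mathbb I(Y>Y')g(S-S')].$$
In Lemma 2 and Theorem 3 one can always take $V=1$. One can also take $V=W$, provided that
$$g(a)g(b)\le2g(a+b)\qquad\text{for all }a,b\in\mathbb R. \tag{7}$$

*Lemma 2:* There are numbers $F_j\ge0$, indexed by the atoms $j$ of $\nu$, and a function $q\ge0$ with
$$\sum_jF_j^2\le CV,\qquad \mathbf E\,q(X)\le C(\kappa D+\kappa L^*+\mathbf E|r(X)|),$$
which have the following properties:

- if $t\ge s(x)$ and $P_x(Y>j)\ge\tau$, then $u_t\{j\}\le\max\{F_j,q(x)\}$;
- if $t\le s(x)$ and $P_x(Y<j)\ge\tau$, then $d_t\{j\}\le\max\{F_j,q(x)\}$.

*Proof:* The choices below are symmetric, so only the first property has to be checked. By monotonicity one can assume that $t=s(x)$.

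For $V=1$ let $\omega(x)=P_x(Y\ne Y',\,(Y-Y')(S-S')\le0)$, so that $\mathbf E\,\omega(X)=2D$. Then
$$u_t\{j\}\le\nu\{j\}+\kappa P(Y'=j,\,S'\ge t)\le\nu\{j\}+\kappa\,\omega(x)/\tau .$$
It is enough to take $F_j=2\nu\{j\}$ and $q=2\kappa\omega/\tau$.

For $V=W$, the definition of $r$ and (6) with $E=(-\infty,j]$ give
$$r(x)\ge\tau u_t\{j\}-d_t(j,\infty)-\kappa\ell(x)/\tau .$$
Put $q=2(|r|+\kappa\ell/\tau)/\tau$. If $u_t\{j\}>q(x)$, then $u_t\{j\}\le2d_t(j,\infty)/\tau$. By (7),
$$u_t\{j\}^2\le\frac2\tau\,u_t\{j\}\,d_t(j,\infty)\le\frac4\tau\,\mathbf E\big[\mathbb I(Y>Y',\,j\in\{Y,Y'\})\,g(S-S')\big].$$
Take the right side as $F_j^2$. The sum of these numbers is at most $8W/\tau$. ■

The next theorem is the core of the paper. It holds for every score.

*Theorem 3:* There is an absolute constant $C_1\ge1$ such that for every $\lambda\ge C_1\kappa$
$$D\le C\Big(\lambda L^*+\mathbf E|r(X)|+\frac V{\lambda^2}\Big).$$

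*Proof:* Let $C_0=4/\tau^2$ and assume that $\lambda\ge C_0\kappa$. Put
$$\theta(x)=\lambda\ell(x)+|r(x)|+q(x)/\lambda .$$
For each atom $j$ define its upper and lower neighbourhoods
$$N_j^+=\{(y,t):\ y>j,\ \ \nu(j,y)+P(Y=y,S\le t)\le C_0F_j/\lambda\},$$
$$N_j^-=\{(y,t):\ y<j,\ \ \nu(y,j)+P(Y=y,S\ge t)\le C_0F_j/\lambda\}.$$
Two points of the plane are *neighbours* if one of these sets contains both of them. By (4), each of these sets contains $(Y,S)$ with probability at most $C_0F_j/\lambda$. Therefore
$$P\big((Y,S)\text{ and }(Y',S')\text{ are neighbours}\big)\le CV/\lambda^2. \tag{8}$$

One has $D=\mathbf E[p(X,X')\mathbb I(S\le S')]$. Pairs with $p(x,x')\le\lambda p(x',x)$ contribute at most $\lambda L^*$ to this expectation. It remains to consider *bad* pairs, for which
$$s(x)\le s(x'),\qquad p(x',x)<p(x,x')/\lambda .$$
For each real $k$ let $\mathcal X_k=\{x:P_x(Y=k)\ge3/4\}$. These sets are disjoint, and only those indexed by atoms of $\nu$ can have positive probability. Bad pairs are divided into two groups.

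*Case 1: no $\mathcal X_k$ contains both $x$ and $x'$.* The two labels then differ with conditional probability at least $1/4$, so $p(x,x')\ge1/8$. Call values $y>y'$ *typical* if $P_x(Y\ge y)\ge\tau$ and $P_{x'}(Y\le y')\ge\tau$. By (4), typical values occur with conditional probability at least $p(x,x')-2\tau\ge p(x,x')/2$. In view of (8), it is enough to bound the probability of pairs $(x,y),(x',y')$ from this case for which the labels are typical and the points $(y,s(x))$, $(y',s(x'))$ are not neighbours.

Fix such a pair and any $t\in[s(x),s(x')]$, and let $G=H_t(y)-H_t(y')$. Then for every $j\le y'$
$$u_t\{j\}\le q(x)+\lambda\,[\nu(j,y)+G/C_0]. \tag{9}$$
For $j=y'$ this follows from $u_t\{y'\}\le G$. Suppose that it fails for some $j<y'$. Then $j$ is an atom, and Lemma 2 gives $\nu(j,y)+G/C_0<F_j/\lambda$. Since $G\ge d_t\{y\}\ge P(Y=y,S\le s(x))$, the point $(y,s(x))$ belongs to $N_j^+$. So does $(y',s(x'))$, because $j<y'<y$. This contradiction proves (9). The mirror statement is that for $j\ge y$
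$$d_t\{j\}\le q(x')+\lambda\,[\nu(y',j)+G/C_0]. \tag{10}$$

Now let $Y,Y'$ be new independent labels of $x,x'$. The difference $H_t(Y)-H_t(Y')$ is nonnegative when $Y\ge Y'$. It is at least $G$ on the event $\{Y\ge y,\,Y'\le y'\}$, which has probability at least $\tau^2$.

Suppose that $Y<Y'$. The set $(Y,y)\cup(y',Y')$ covers $[Y,Y')$, except possibly for the point $Y$ when $Y\le y'$. It also covers $(Y,Y']$, except possibly for the point $Y'$ when $Y'\ge y$. So (1), (9) and (10) imply
$$H_t(Y')-H_t(Y)\le3\lambda[\nu(Y,y)+\nu(y',Y')]+q(x)+q(x')+2\lambda G/C_0 .$$
The event $Y<Y'$ has probability at most $1/\lambda$. Taking expectations and using (2), (6) and the mirror of (6), one obtains
$$\tau^2G\le\frac3\tau[\theta(x)+\theta(x')]+\frac{\tau^2}2G .$$
Hence $G\le C\max\{\theta(x),\theta(x')\}$.

If $\theta(x)\ge\theta(x')$, choose $t=s(x)$. Then, for an independent object with distribution $P$,
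$$P(y'\le Y<y,\ S\ge s(x))\le u_t[y',y)\le G\le C\theta(x).$$
For fixed $(x,y)$, inequality (4) shows that the objects $(x',y')$ which satisfy this, and have $y'<y$ and $s(x')\ge s(x)$, form a set of probability at most $C\theta(x)$. If $\theta(x)<\theta(x')$, the mirror argument with $t=s(x')$ applies. Thus Case 1 contributes at most $C(\mathbf E\,\theta(X)+V/\lambda^2)$ to $D$.

*Case 2: $x,x'\in\mathcal X_k$ for an atom $k$.* Write $\alpha=\alpha(x)=P_x(Y>k)$ and $\beta=P_x(Y<k)$, and define $\alpha',\beta'$ in the same way for $x'$. Then
$$p(x,x')\le\alpha+\beta',\qquad p(x',x)\ge\tfrac34(\alpha'+\beta).$$
It is enough to consider pairs with $\alpha\ge\beta'$, since the mirror argument handles the others. For such bad pairs
$$p(x,x')\le2\alpha,\qquad\alpha'+\beta\le3\alpha/\lambda\le1/\lambda. \tag{11}$$
Both labels equal $k$ with conditional probability at least $9/16$. So by (8), the pairs for which $(k,s(x))$ and $(k,s(x'))$ are neighbours have total probability, over all $k$, at most $CV/\lambda^2$. For each remaining pair call $x'$ a *partner* of $x$.

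Fix a partner $x'$ of $x$, and let $t=s(x)$ and $G=u_t\{k\}$. Note that $G\ge P(Y=k,S\ge s(x))$. One has
$$u_t\{j\}\le q(x)+\lambda\nu(j,k]\qquad\text{for }j<k,$$
$$d_t\{j\}\le q(x')+\lambda[\nu(k,j)+G/C_0]\qquad\text{for }j>k.$$
Indeed, by Lemma 2 a failure of the first inequality would put both points in $N_j^+$, and a failure of the second would put both in $N_j^-$.

Since $\beta\le\alpha$, inequality (5) gives $\mathbf E_x\nu(Y,k]\le\ell(x)$. It also gives $\mathbf E_{x'}\nu(k,Y)\le\ell(x')$. Consequently, by (1),
$$\mathbf E_xH_t(Y)-H_t(k)\ge\alpha G-\beta q(x)-3\lambda\ell(x),$$
$$\mathbf E_{x'}H_t(Y)-H_t(k)\le\alpha'(1+\lambda/C_0)G+\alpha'q(x')+3\lambda\ell(x').$$
By (11), $\alpha'(1+\lambda/C_0)\le\alpha/2$. So (2) yields $\alpha G\le6[\theta(x)+\theta(x')]$. Let $\pi(x)$ be the probability of the set of partners of $x$. As $G\ge\frac34\pi(x)$, every partner satisfies
$$\alpha(x)\pi(x)\le8[\theta(x)+\theta(x')]. \tag{12}$$

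The pairs under consideration contribute at most $2\,\mathbf E[\alpha(X)\pi(X)\mathbb I(X\in\mathcal X_k)]$ to $D$. To bound this quantity, put
$$h(x)=P(X\in\mathcal X_k,\ \alpha(X)\ge\alpha(x)).$$
If $x''\in\mathcal X_k$ and $\alpha(x'')\ge\alpha(x)$, then both $p(x,x'')$ and $p(x'',x)$ are at least $\frac34\alpha(x)$. Hence $\alpha(x)h(x)\le\frac43\ell(x)\le16\theta(x)$.

Let $M_k=\{x\in\mathcal X_k:\alpha(x)\pi(x)>16\theta(x)\}$. For $x\in M_k$ one has $h(x)<\pi(x)$, and by (12) all partners of $x$ satisfy $\theta(x')>\alpha(x)\pi(x)/16$. So if $x\in M_k$ and $\alpha(x)\pi(x)>16a$, then
$$h(x)\le P(X\in\mathcal X_k,\ \theta(X)>a).$$
By (4), the set of such $x$ has probability at most $P(X\in\mathcal X_k,\theta(X)>a)$. Integration over $a>0$ gives
$$\mathbf E[\alpha(X)\pi(X)\mathbb I(X\in M_k)]\le16\,\mathbf E[\theta(X)\mathbb I(X\in\mathcal X_k)].$$
The same bound holds for $\mathcal X_k\setminus M_k$ by the definition of $M_k$. After summing over $k$, Case 2 also contributes at most $C(\mathbf E\,\theta(X)+V/\lambda^2)$.

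Finally, the bound for $\mathbf E\,q(X)$ from Lemma 2 leads to
$$D\le C\big(\lambda L^*+\mathbf E|r(X)|+V/\lambda^2\big)+C\kappa D/\lambda .$$
If $C_1$ is large enough, the last term is at most $D/2$. ■

### A. To bound the residual by the excess risk

Theorem 3 requires a bounded function $g$, while $\phi$ may be unbounded. The next lemma shows that truncation at $-\Delta$ costs only a term of the order $\Delta^{-2}$.

*Lemma 4:* Let $\psi$ be admissible, let $g=\min\{\phi,\phi(-\Delta)\}$ for some $\Delta>0$, and let $\Lambda$ be the Lipschitz constant of $g$. Then every score satisfies
$$\mathbf E|r(X)|\le2J^2/\Delta^2+\sqrt{2\Lambda\,\mathcal E(s)} .$$
If $\phi$ is bounded and Lipschitz, one can take $\Delta=\infty$ and $g=\phi$.

*Proof:* Take $B>\sup|s|$. Scores with values in $[-B,B]$ form a closed, bounded and convex subset of $\mathbb L^2$, on which $A$ is convex and continuous. So $A$ attains its minimum on this set at some $s_B$. Let $r_\phi$ and $r_g$ be the residuals of $s_B$ computed with $\phi$ and $g$. In the next two paragraphs $S$ and $T^\pm$ refer to $s_B$.

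The derivative of $A$ in the direction $B\operatorname{sgn}r_\phi-s_B$ is nonnegative. Therefore $s_B=B\operatorname{sgn}r_\phi$ almost surely on $\{r_\phi\ne0\}$. Since $\mathbf E\,r_\phi=0$, formula (3) gives $T^+-T^-=\frac12\mathbf E|r_\phi|$ on $[-B,B)$. Outside this interval both functions vanish. Thus $T^-\le T^+$ everywhere, and the integral bound in (3) gives $\mathbf E|r_\phi|\le J^2/(2B^2)$.

Let
$$\Phi=\mathbf E[\mathbb I(Y>Y',\,S'-S>\Delta)\phi(S-S')].$$
The part of $T^-(t)$ coming from pairs with $S'-S>\Delta$ is at most $\min\{\Phi,T^+(t)\}\le\sqrt{\Phi\,T^+(t)}$. Its integral over $t$ is at least $\Delta\Phi$. By (3), $\Delta\Phi\le J\sqrt\Phi$. Since $g=\phi$ on $[-\Delta,\infty)$,
$$\mathbf E|r_g|\le\mathbf E|r_\phi|+2\Phi\le J^2/(2B^2)+2J^2/\Delta^2 .$$

It remains to pass from $s_B$ to $s$. For all real $a,b$
$$\psi(a)-\psi(b)-\psi'(b)(a-b)\ge\int_b^a[g(b)-g(w)]\,dw\ge\frac{[g(a)-g(b)]^2}{2\Lambda}.$$
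Apply this to $a=s(X)-s(X')$ and $b=s_B(X)-s_B(X')$. The derivative of $A$ at $s_B$ in the direction $s-s_B$ is nonnegative, so
$$\mathbf E\big[\mathbb I(Y>Y')(g(a)-g(b))^2\big]\le\Lambda[A(s)-A(s_B)]\le\Lambda\,\mathcal E(s).$$
As $P(Y>Y')\le1/2$, the Cauchy-Schwarz inequality gives
$$\mathbf E|r-r_g|\le2\,\mathbf E\big[\mathbb I(Y>Y')|g(a)-g(b)|\big]\le\sqrt{2\Lambda\,\mathcal E(s)} .$$
Letting $B\to\infty$ completes the proof. ■

For the logistic loss $\phi(t)=2/(1+e^{2t})$. This function satisfies (7), because $(1+e^{2a})(1+e^{2b})\ge1+e^{2a+2b}$. To exploit this one needs a bound for $W$. Its proof orders objects by independent copies of their labels, a device known from rank aggregation [12].

*Lemma 5:* Let $\psi$ be the logistic loss and $g=\phi$. If $0<\varepsilon\le1$ and $L^*\le\varepsilon$, then $W\le11\sqrt\varepsilon+\mathcal E(s)$.

*Proof:* Let $\tilde Y$ be a copy of $Y$ that is conditionally independent of $Y$ given $X$, and put $R=\nu(-\infty,\tilde Y)$. Define $\tilde Y'$ and $R'$ in the same way for the second object. Let $M=\varepsilon^{-1/2}$ and compare $s$ with the score $M\,\mathbf E_xR$. The bound $\phi\le2\psi$ and Jensen's inequality give
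$$W\le\mathcal E(s)+2\,\mathbf E\big[\mathbb I(Y>Y')\psi(M(R-R'))\big].$$
The expectation is split into three parts.

If $\tilde Y>\tilde Y'$, then $R-R'=\nu[\tilde Y',\tilde Y)$. By (4), $P(\tilde Y>\tilde Y',\,R-R'\le a)\le a$. So this part is at most $\int_0^\infty\psi(Ma)\,da\le1/(2M)$.

The event $\{Y>Y',\,\tilde Y<\tilde Y'\}$ has probability $\mathbf E[p(X,X')p(X',X)]\le\varepsilon$. On this event the loss is at most $2M+1$.

If $Y>Y'$ and $\tilde Y=\tilde Y'=k$, then the loss is less than one, and $Y>k$ or $Y'<k$. By the previous paragraph,
$$P(Y>k=\tilde Y)^2=P(Y>k=\tilde Y,\ \tilde Y'>k=Y')\le\varepsilon ,$$
and similarly $P(Y<k=\tilde Y)^2\le\varepsilon$. So this part is at most $\sum_k2\sqrt\varepsilon\,\nu\{k\}\le2\sqrt\varepsilon$. Adding the three parts proves the lemma. ■

## IV. Lower bounds

In this section $\psi$ is any admissible loss and $g=\phi$. A number $b\in(0,1]$ with $\phi(b)>1/2$ is fixed. The variable $X$ takes finitely many values, called types.

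In both constructions one type is better than each other type with positive probability, and also worse with positive probability. Since $\psi(-t)\ge t$, the convex risk tends to infinity with the range of the score. Hence minimizers exist, and they have $r=0$. By (1) and (2), every minimizer puts types with different deterministic labels strictly in the correct order.

The first construction uses ties. A few completely unpredictable objects keep the scores of large classes close to each other. A small group that occasionally ties with a large class then loses enough upward force to fall below another small group.

*Theorem 6:* For every large $K$ divisible by four there is a distribution with $L^*\le C_\psi K^{-2}$ such that every minimizer satisfies $L(s)\ge K^{-5/3}/4$. The constant $C_\psi$ depends only on $\psi$.

*Proof:* Put $a=K^{-4/3}$, $\eta=10aK$ and $\zeta=(16J/(bK))^2$. For $k=1,\dots,K$ there are three types:

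- the type $k$ has probability $m$ and label $k$;
- the type $v_k$ has probability $a$ and label $k+\frac13$;
- the type $x_k$ has probability $a$, and its label is $k+\frac23$ with probability $1-\eta$ and $k$ otherwise.

One more type $o$ has probability $\zeta$, and its label is $0$ or $K+1$ with equal chances. The number $m$ is defined by $Km+2Ka+\zeta=1$. For large $K$ one has $Km\ge1/2$ and $\eta\le1/2$.

Only pairs containing $o$ and the pairs $(x_k,x_k)$, $(x_k,v_k)$, $(v_k,x_k)$ contribute to $L^*$. Therefore
$$L^*\le\zeta+3Ka^2\eta=\zeta+30K^{-2}.$$

Let $s$ be a minimizer and write $s_k=s(k)$. If $s_{K/4}\le t<s_{3K/4}$, then at least $K/4$ of the types $1,\dots,K$ have scores at most $t$, and at least $K/4$ have larger scores. Whatever the score of $o$ is, one of its two labels is wrongly ordered against all these types on the opposite side of $t$. Since $\phi\ge1$ on the negative half-line,
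$$T^+(t)=T^-(t)\ge\frac\zeta2\cdot\frac{Km}4\ge\frac\zeta{16}.$$
By (3), $s_{3K/4}-s_{K/4}\le4J/\sqrt\zeta=bK/4$. This difference is a sum of $K/2$ positive gaps, so at least $K/4$ indices $k$ satisfy $s_{k+1}-s_k\le b$.

Fix such an index and put $t=s(v_k)$. Then $t<s_{k+1}$ and $H_t(k+\frac13)=0$. Suppose that $s(x_k)\ge t$. Formula (1) gives
$$H_t(k+\tfrac23)\le2a,\qquad H_t(k)\le-m\phi(t-s_k)\le-m/2 .$$
Consequently
$$0=r(x_k)\le\mathbf E_{x_k}H_t(Y)\le2a-\eta m/2<0,$$
which is impossible. So $s(x_k)<s(v_k)$ for at least $K/4$ indices, and
$$L(s)\ge2\cdot\frac K4\,a^2(1-\eta)\ge K^{-5/3}/4 .\qquad ■$$

The second construction exploits the growth of the loss. A very rare failure of the best type is enough to remove it from the first place.

*Theorem 7:* For every integer $K\ge14$ there is a distribution with
$$L^*\le\frac{14}{K^2\,\phi(-bK/12)}$$
such that every minimizer satisfies $L(s)\ge K^{-2}$.

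*Proof:* Let $X$ be uniform on $\{1,\dots,K\}$. Let $Y=X$, except that the type $K$ has label $0$ with probability
$$\delta=\frac7{K\,\phi(-bK/12)}\le\frac12 .$$
Then $L^*\le2\delta/K$. Let $s$ be a minimizer. It is enough to prove that $s_K<s_{K-1}$, because this gives $L(s)\ge2(1-\delta)K^{-2}$.

Suppose that $s_K\ge s_{K-1}$. The equation $r(K-1)=0$ implies
$$\sum_{i<K-1}\phi(s_{K-1}-s_i)\le\phi(s_K-s_{K-1})\le1 .$$
From this, the monotonicity of $\phi$ and the equation $r(K)=0$,
$$\delta\sum_{i<K}\phi(s_i-s_K)=(1-\delta)\sum_{i<K}\phi(s_K-s_i)\le2. \tag{13}$$
Adding the equations $r(i)=0$ for $i\le k$, where $k\le K-2$, one obtains
$$\sum_{i\le k<j<K}\phi(s_j-s_i)\le\delta\sum_{i\le k}\phi(s_i-s_K)\le2 .$$
For $2\le k\le K-3$ the left side is at least $4\phi(s_{k+2}-s_{k-1})$, so $s_{k+2}-s_{k-1}>b$. Thus for all $i\le\lceil K/3\rceil$
$$s_K-s_i\ge b\lfloor(K-1-i)/3\rfloor\ge bK/12 .$$
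The left side of (13) is then at least $\delta(K/3)\phi(-bK/12)=7/3$, a contradiction. ■

## V. Conclusions: final results and examples

The results of Section III give comparison inequalities in which the convex risk of a score is compared only with that of other scores.

*Theorem 8:* There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, let $P$ be any distribution with $L^*\le\varepsilon$, and let $s$ be any score. Then for the logistic loss
$$L(s)\le C\big(\varepsilon^{5/6}+\sqrt{\mathcal E(s)}\big),$$
and for the truncated quadratic loss
$$L(s)\le C\big(\varepsilon^{2/3}+\sqrt{\mathcal E(s)}\big).$$
For the exponential loss, if $\rho=\varepsilon+\mathcal E(s)\le1/2$, then
$$L(s)\le\frac C{\ln^2(1/\rho)} .$$

*Proof:* One can assume that $\mathcal E(s)\le1$. For the logistic loss take $g=\phi$, $\kappa=2$, $\Lambda=1$ and $V=W$. Theorem 3 with Lemmas 4 and 5 gives
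$$D\le C\big(\lambda\varepsilon+\sqrt{\mathcal E(s)}+\sqrt\varepsilon/\lambda^2\big),$$
and it remains to put $\lambda=2C_1\varepsilon^{-1/6}$.

For any admissible loss take $g$ from Lemma 4, $\kappa=\phi(-\Delta)$, $\lambda=C_1\kappa$ and $V=1$. Then
$$D\le C\Big(\varepsilon\,\phi(-\Delta)+\frac{J^2}{\Delta^2}+\frac1{\phi(-\Delta)^2}+\sqrt{\Lambda\,\mathcal E(s)}\Big). \tag{14}$$
For the truncated quadratic loss $\phi(-\Delta)=1+\Delta$ and $\Lambda=1$, and one takes $\Delta=\varepsilon^{-1/3}$. For the exponential loss $\phi(-\Delta)=\Lambda=e^\Delta$, and one takes $\Delta=\frac12\ln(1/\rho)$. With this choice every term in the bracket of (14), other than the second, is at most $\rho^{1/4}$. ■

By Section IV the dependence on $\varepsilon$ is sharp. Below $\asymp$ means that, for all small $\varepsilon$, the ratio of the two sides lies between positive constants depending only on $\psi$.

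*Theorem 9:*

(a) For the logistic loss $\Gamma_\psi(\varepsilon)\asymp\varepsilon^{5/6}$.

(b) Every admissible loss satisfies $\Gamma_\psi(\varepsilon)\ge c_\psi\varepsilon^{5/6}$ for small $\varepsilon$, with $c_\psi>0$.

(c) Let $\psi$ be admissible with $\liminf_{\Delta\to\infty}\phi(-\Delta)/\Delta>0$, and let $\Delta_\varepsilon$ be the positive solution of $\Delta^2\phi(-\Delta)=1/\varepsilon$. Then $\Gamma_\psi(\varepsilon)\asymp\Delta_\varepsilon^{-2}$. In particular, this order is $\varepsilon^{2/3}$ for the truncated quadratic loss and $1/\ln^2(1/\varepsilon)$ for the exponential loss.

*Proof:* Part (b) follows from Theorem 6 with the smallest $K$ divisible by four for which $C_\psi K^{-2}\le\varepsilon$. Together with Theorem 8 it gives (a). The upper bound in (c) is (14) with $\Delta=\Delta_\varepsilon$ and $\mathcal E(s)=0$. For the lower bound apply Theorem 7 with $K=\lceil12\Delta_\varepsilon/b\rceil$, for which $L^*\le14\varepsilon/144$. ■

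*Remark 10:* If $\nu$ has no atoms, then there are no neighbours in the proof of Theorem 3 and the term $V/\lambda^2$ disappears. A logistic minimizer then satisfies $L(s)\le CL^*$, in agreement with [10]. So the exponent $5/6$ is caused by ties alone. The exact order for other losses of subquadratic growth is not determined here.

Two examples relate these theorems to the score $s_n$ that minimizes the empirical convex risk of a sample of size $n$.

*Example 11:* Let $\mathcal F$ be a uniformly bounded, convex and euclidean class of rules $s(x)-s(x')$, in which the logistic risk is minimized by a score $s_{\mathcal F}$. Theorem 12 of [4] states that there are constants $C',C''$ such that for every $\xi>0$, with probability at least $1-C'e^{-\xi}$,
$$A(s_n)-A(s_{\mathcal F})\le C''\,\frac{\ln n+\xi}n .$$
On this event Theorem 8 gives
$$L(s_n)\le C\left((L^*)^{5/6}+\sqrt{\mathcal E(s_{\mathcal F})}+\sqrt{C''\,\frac{\ln n+\xi}n}\right).$$
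The middle term is small whenever the class approximates scores well. Neither a correctly specified model nor transitivity of the best ranking rule is required.

*Example 12:* Represent the types in Theorem 6 or 7 by the unit vectors of $\mathbb R^d$. Then every score is linear, so one obtains the linear ranking rules of Example 14 in [4], without the intercept. Let the coefficients range over a cube large enough to contain a minimizer. In both constructions the natural order of the types has risk $L^*$ (the type $o$ can be placed anywhere), so this class also contains a best ranking rule.

By the law of large numbers for U-statistics, the empirical convex risk converges to $A$ uniformly on the cube, almost surely. Hence every limit point of $s_n$ is a minimizer. The wrong orderings found in Section IV are strict, so they persist near each minimizer. Therefore, for small $\varepsilon$ and a suitable distribution with $L^*\le\varepsilon$, almost surely $\liminf_nL(s_n)$ is at least a constant times $\varepsilon^{5/6}$, $\varepsilon^{2/3}$ or $1/\ln^2(1/\varepsilon)$, according to the loss used.
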